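\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem{theorem}
\declaretheorem{corollary}
\declaretheorem{lemma}
\declaretheorem{definition}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\A}{\mathbf{A}}

\begin{document}

\title{Cycle Counts and a Sharp Threshold for Testing Conditional Independence Between Sparse Homophilic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two graphs on the same vertices may share many edges because their edges are dependent, or merely because the same vertices are alike in both. The usual way to separate these explanations is to observe or estimate the vertex communities, but consistent estimation is generally impossible at bounded degree. In this paper, we use cycle counts instead, in a model with $n$ independent and identically distributed latent positions. Suppose both graphs are homophilic: up to a small error, their edge probabilities are inner products of latent vectors of arbitrary dimension and mean squared length at most one. Suppose also that their kernels have spectral radius at most a constant $D\ge1$, and that all expected degrees are at most $\log n$. We prove that the conditional edge covariance per vertex has a sharp minimax detection threshold at $D(\log\log n/\log n)^2$. Above it, a test with almost linear expected running time has vanishing errors. Below it, no test improves on random guessing in the worst case. We then construct a tuning-free test that is asymptotically valid and detects non-vanishing covariance between any two latent sets of vertices, provided the expected degrees are bounded and one graph satisfies a spectral regularity condition. This covers block models with linearly many unknown communities, and geometric graphs with unknown dimension and unknown Sobolev connection function. A degree bound alone is shown to be insufficient.
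\end{abstract}

\section{Introduction}

An association between two variables is hard to interpret when both depend on a third. For a pair of graphs, the third variable is the set of vertex attributes. People with similar backgrounds tend to be linked in every kind of social network \citep{McPherson}, and nearby neurons have more opportunity to form every kind of synapse. Two such graphs overlap heavily even when their edges are drawn independently given the attributes.

\citet{Shen} argued for this reason that conditional independence is the relevant hypothesis for two graphs. They proposed community correlations, which test it when the community labels are observed or estimated and every community is large. Related population measures for graphons were studied by \citet{Chandna}. \citet{Song} gave tests that first estimate the edge probabilities or recover the labels, for graphs whose degrees grow faster than $\log n$. \citet{Sawaya} used motif counts to test block by block, and identified the entry-wise product of two graphons as the obstacle to a general motif test. A different question, whether the latent variables of several graphs are independent, is treated by \citet{GaoWitten} and \citet{Wen}.

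Many real networks have small degrees and many triangles, a combination that low-dimensional inner product models cannot produce \citep{Seshadhri}. Natural models for them include random geometric graphs \citep{Penrose}, random intersection graphs \citep{Karonski}, and block models whose communities have bounded size. In these models, the latent attributes alone can account for a constant fraction of the edges being shared. Moreover, each vertex has only a few edges, so its attributes cannot in general be estimated consistently. It is therefore unclear whether conditional independence can be tested at all, in the very setting where conditioning matters most.

In this paper, we show that it can, and we determine the exact cost under homophily. Throughout, the latent positions are independent and identically distributed. The overlap that they explain is the inner product of two edge-probability kernels. This is the density of a cycle of length two, which no subgraph count estimates without bias. We recover it by extrapolating from the longer cycles formed by a path in the first graph and one edge of the second. For two homophilic graphs with spectral radius at most a constant $D\ge1$ and expected degrees at most $\log n$, the resulting test detects an excess of $(1+\epsilon)D(\log\log n/\log n)^2$ shared edges per vertex. With $1-\epsilon$ in place of $1+\epsilon$, every test fails in the worst case. No smoothness, dimension bound, or separation between communities is assumed.

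We then turn to dependence whose sign varies, so that it may cancel on average. For bounded expected degrees, and under a spectral regularity condition on just one graph, we give a single test that is asymptotically valid and is consistent whenever the covariance between some pair of latent vertex sets stays away from zero. This is an analogue of the maximum community test of \citet{Shen} in which the maximum also ranges over all possible labelings.

Several of our tools have earlier sources. Subgraph counts are used for network inference by \citet{Bickel}, and cycle counts are used to estimate spectra by \citet{Mossel} and \citet{Khetan}. Replacing a repeated edge by longer paths is a device from the uniqueness theory of dense graph limits \citep{Borgs}. The closest antecedent of our estimator is due to \citet{Kong}, who estimate the explained variance in linear regression by approximating $x$ with $x^2,x^3,\ldots$. Lower bounds by moment matching go back to \citet{Lepski}, \citet{Cai} and \citet{WuYang}. The comparison between random intersection graphs and Erd\H{o}s--R\'enyi graphs, on which our lower bound builds, is due to \citet{Fill} and \citet{Brennan}. To our knowledge, the threshold and the tests for these bounded-degree models are new. The appendix contains the proofs.

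\section{Defining Dependence in Sparse Graphs}

We begin with the model and the null hypothesis, and then state the structural assumptions. All graphs are undirected and have no self-loops.

\subsection{The Latent Position Model}

Let $X_1,\ldots,X_n$ be independent draws from a probability space $(\mathcal X,\mu)$, as in latent space models \citep{Hoff}. Given these positions, the pairs $(\A_1(i,j),\A_2(i,j))\in\{0,1\}^2$, $i<j$, are independent. The pair $\{i,j\}$ is an edge of $\A_1$, of $\A_2$, and of both, with respective probabilities
\[
p_1(X_i,X_j),\qquad p_2(X_i,X_j),\qquad p_{12}(X_i,X_j).
\]
Here $p_1,p_2,p_{12}$ are symmetric measurable kernels. The space and the kernels are unknown and may change with $n$. Only $\A_1$ and $\A_2$ are observed. We write $X,X'$ for two independent positions.

\begin{definition}
The covariance kernel is $\Sigma(x,y)=p_{12}(x,y)-p_1(x,y)p_2(x,y)$. The two graphs are conditionally independent if $\Sigma(X,X')=0$ almost surely.
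\end{definition}

When $\mathcal X=\{1,\ldots,K\}$, this is the stochastic block model, and $\Sigma(k,l)$ is the community covariance of \citet{Shen}.

For an example of the difficulty, take $K=n$ equally likely communities. Let $p_1=p_2=1/2$ and $p_{12}=1/4$ within a community, with no edges between communities. The graphs are conditionally independent, yet the Pearson correlation between their edges tends to $1/2$. A positive fraction of the vertices lie in two-vertex communities with no edge in either graph, and the data say nothing about how these vertices pair up.

\subsection{Sparsity, Homophily and Regularity}

Put $\nu=n\mu$, and regard each kernel $u$ as an integral operator on $L^2(\nu)$ with norm $\|u\|_{\op}$. Powers $u^k$ and polynomials $q(u)$ are taken in the operator sense, while $\odot$ is the entry-wise product. We use the per-vertex normalizations
\[
\langle u,v\rangle=\frac1n\iint u(x,y)v(x,y)\,d\nu(x)\,d\nu(y),\qquad \|u\|_2^2=\langle u,u\rangle .
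\]
For symmetric $u$, we also use the Schatten norm $\|u\|_4=(n^{-1}\operatorname{tr}u^4)^{1/4}$.

The expected degree at position $x$ in graph $a\in\{1,2\}$ is $\int p_a(x,y)\,d\nu(y)$. The spectral radius $\|p_a\|_{\op}$ lies between the average and the maximum expected degree. In particular,
\begin{equation}\label{eq:norms}
\|p_a\|_2^2\le\langle p_a,1\rangle\le\|p_a\|_{\op}.
\end{equation}

\begin{definition}
A model is $D$-sparse if, in both graphs, the spectral radius is at most $D$ and all expected degrees are at most $\log n$.
\end{definition}

\begin{definition}
Graph $a$ is homophilic if there is a measurable map $\phi_a$ from $\mathcal X$ to a separable Hilbert space such that
\[
E\|\phi_a(X)\|^2\le1,\qquad n^2E\big(p_a(X,X')-\phi_a(X)\cdot\phi_a(X')\big)^2\le\sqrt n .
\]
It is exactly homophilic if the second expectation is zero. We write $\mathcal H_n(D)$ for the set of $D$-sparse models in which both graphs are homophilic.
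\end{definition}

Exact homophily is the random dot product model \citep{Young} with no restriction on the dimension. The normalization is natural because $\|\phi_a(x)\|^2$ is then the edge probability between two vertices at the same position. It holds for the example above, and for Gaussian and exponential connection functions in any dimension. The error term admits graphs in which two vertices are joined whenever they share a group, as long as sharing two groups is rare. The maps $\phi_1$ and $\phi_2$ need not be related.

Our second condition also allows negative eigenvalues.

\begin{definition}
Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of $p_1$, and let $M,\gamma>0$. The first graph is $(M,\gamma)$-regular if
\[
\frac1n\sum_i\lambda_i^2\,1(|\lambda_i|\le\delta)\le M\delta^{\gamma}\qquad\text{for all }\delta\in(0,1].
\]
We write $\mathcal R_n(D,M,\gamma)$ for the set of models in which the first graph is $(M,\gamma)$-regular and all expected degrees in both graphs are at most $D$.
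\end{definition}

An exactly homophilic graph is $(1,1)$-regular, because its eigenvalues are nonnegative and sum to at most $n$. Section~\ref{sec:examples} gives further examples. Apart from the degree bound, $\mathcal R_n$ places no condition on $p_2$ or $p_{12}$.

\section{Population Covariances}

We introduce two measures of conditional dependence, followed by the observable quantities that determine them.

\subsection*{Average Covariance}
The average covariance is
\[
\theta=nE\,\Sigma(X,X')=\langle p_{12},1\rangle-\langle p_1,p_2\rangle .
\]
Up to the factor $(n-1)/n$, it is the expected number of shared edges at a vertex in excess of the number explained by the positions.

\subsection*{Maximum Community Covariance}
Any two measurable sets $S,T\subset\mathcal X$ may serve as a pair of communities, which leads to
\[
\Gamma=\sup_{S,T}\big|nE[\Sigma(X,X')\,1(X\in S,\,X'\in T)]\big| .
\]
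If $\Sigma$ has constant sign, then $\Gamma=|\theta|$. The absolute value is placed outside the expectation because correlations with independent random signs are undetectable \citep[Remark 2]{Song}. We will reach $\Gamma$ through the index
\[
\kappa=|\theta|+\|\Sigma\|_4 .
\]

\subsection*{Motif and Cycle Densities}
A motif $H$ is a connected simple graph on $\{1,\ldots,v\}$ in which every edge $ij$ has a mark $a(ij)\in\{1,2,12\}$. Its density is
\[
t(H)=\frac1n\int\prod_{ij\in H}p_{a(ij)}(x_i,x_j)\,d\nu(x_1)\cdots d\nu(x_v).
\]
Let $C_1$ be a single edge marked $12$. For $k\ge2$, let $C_k$ be a path of $k$ edges marked $1$, whose two endpoints are joined by an edge marked $2$. The cycle densities $m_k=t(C_k)$ are
\[
m_1=\langle p_{12},1\rangle,\qquad m_k=\langle p_1^k,p_2\rangle\quad(k\ge2).
\]
Thus the confounding term $\langle p_1,p_2\rangle$ is the one missing member of the sequence $\langle p_1^k,p_2\rangle$, $k\ge1$.

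\subsection*{Population Properties}

\begin{restatable}{theorem}{thmOne}\label{thm1}
The following statements hold.
\begin{enumerate}
\item In every model, each of $\Gamma=0$ and $\kappa=0$ is equivalent to conditional independence.
\item In every model, and for every polynomial $q(x)=\sum_{k=1}^La_kx^k$ with $a_1=1$,
\[
\sum_{k=1}^La_km_k=\theta+\langle q(p_1),p_2\rangle .
\]
\item Fix $D\ge1$ and $M,\gamma>0$. Along any sequence of models in $\mathcal R_n(D,M,\gamma)$, we have $\Gamma\to0$ if and only if $\kappa\to0$.
\end{enumerate}
\end{restatable}

By the second part, estimating $\theta$ calls for a polynomial that vanishes at zero with slope one and is small on the spectrum of $p_1$.

\section{Sample Method and Consistency}

We give the main algorithm and two variants, and then their guarantees and the matching lower bound. For a motif $H$ on $v$ vertices, let $N_H$ count the injective maps into $\{1,\ldots,n\}$ that send edges marked $1$, $2$ and $12$ to edges of $\A_1$, $\A_2$ and $\A_1\odot\A_2$, respectively. With $(n)_v=n(n-1)\cdots(n-v+1)$, the sample density is
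\[
\hat t(H)=n^{v-1}N_H/(n)_v .
\]

\subsection{Sample Covariance and Independence Testing}

\begin{itemize}
\item \textbf{Input}: The graphs $\A_1,\A_2$, and a bound $D\ge1$ on the spectral radius.
\item \textbf{Step 1 (Path length)}: Set
\[
L=\max\Big\{1,\Big\lfloor\Big(1-\frac1{\sqrt{\log\log n}}\Big)\frac{\log n}{\log\log n}\Big\rfloor\Big\}.
\]
\item \textbf{Step 2 (Cycle counts)}: Compute $\hat m_k=\hat t(C_k)$ for $k=1,\ldots,L$.
\item \textbf{Step 3 (Weights)}: With $T_L$ the Chebyshev polynomial of degree $L$, expand
\begin{equation}\label{eq:q}
q(x)=\frac{D}{2L^2}\Big(1-T_L\Big(1-\frac{2x}{D}\Big)\Big)=\sum_{k=1}^La_kx^k .
\end{equation}
\item \textbf{Step 4 (Sample covariance)}: Compute
\[
\hat\theta=\sum_{k=1}^La_k\hat m_k-\frac{D}{2L^2}.
\]
\item \textbf{Step 5 (Cycle test)}: Reject conditional independence if
\[
|\hat\theta|>\frac{D}{2L^2}+\frac1{(\log n)^3}.
\]
\item \textbf{Output}: The estimate $\hat\theta$ and the decision.
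\end{itemize}

\subsubsection*{Testing on All Pairs of Communities}
To detect dependence that cancels in $\theta$, we estimate $\kappa$. Let $J=\lfloor\sqrt{\log n}\rfloor$ and
\[
q^*(x)=x\,(1-J^{-1/4}x^2)^J=\sum_{k=1}^{2J+1}a^*_kx^k .
\]
Let $Q(k_1,k_2,k_3,k_4)$ be the motif obtained by joining $C_{k_1},\ldots,C_{k_4}$ in a ring at the endpoints of their paths. It has $k_1+\cdots+k_4$ vertices. Compute
\[
\hat S=\sum_{k_1,\ldots,k_4}a^*_{k_1}a^*_{k_2}a^*_{k_3}a^*_{k_4}\,\hat t\big(Q(k_1,k_2,k_3,k_4)\big),\qquad
\hat\kappa=\Big|\sum_ka^*_k\,\hat t(C_k)\Big|+\max(\hat S,0)^{1/4}.
\]
The \emph{ring test} rejects if $\hat\kappa>1/\log\log n$. Its only input is the pair of graphs.

\subsubsection*{Testing with Triangles Only}
Suppose a bound $\Lambda$ on all expected degrees is available. For a level $\alpha\in(0,1)$, let $z=2\sqrt{(3+\Lambda)^3/(\alpha n)}$. The \emph{triangle test} rejects if
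\[
\max\big(\sqrt{\hat m_1}-z,\,0\big)^2>\sqrt{\hat m_2}+z .
\]
It rests on the fact that exact homophily cannot create shared edges without also creating triangles.

\subsubsection*{Computational Complexity}
Step 2 lists the paths of length at most $L$ in $\A_1$ and looks up their endpoints in $\A_2$. In a $D$-sparse model, the expected number of paths of length $k$ is at most $nD^k$. For fixed $D$, the expected running time on edge lists is therefore $n^{1+o(1)}$. The ring test has the same complexity when the expected degrees are bounded, since each motif can be enumerated along a spanning tree.

\subsection{Consistency of the Sample Covariance}

From now on, let
\[
r_n=\Big(\frac{\log\log n}{\log n}\Big)^2 .
\]

\begin{restatable}{theorem}{thmTwo}\label{thm2}
Fix $D\ge1$. Uniformly over $\mathcal H_n(D)$,
\[
\Prob\Big(|\hat\theta-\theta|\le\frac D{2L^2}+\frac1{(\log n)^3}\Big)\to1
\qquad\text{and}\qquad
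E|\hat\theta-\theta|\le\Big(\frac12+o(1)\Big)Dr_n .
\]
Uniformly over $D$-sparse models in which only the first graph is assumed homophilic, $E|\hat\theta-\theta|\le(1+o(1))D\sqrt{r_n}$.
\end{restatable}

\subsection{Sharp Detection Threshold}

For a set $\mathcal M$ of models and a separation $b>0$, define the minimax testing error
\[
\mathrm{Err}(\mathcal M,b)=\inf_\psi\Big\{\sup_{\mathcal M:\ \Sigma=0}E\psi+\sup_{\mathcal M:\ |\theta|\ge b}E(1-\psi)\Big\}.
\]
The infimum is over all tests $\psi(\A_1,\A_2)\in[0,1]$, with no limit on computation. Random guessing has error $1$. Our main result is that the cycle test is optimal, including the constant.

\begin{restatable}{theorem}{thmThree}\label{thm3}
Fix $D\ge1$ and $\epsilon\in(0,1)$. As $n\to\infty$,
\[
\mathrm{Err}\big(\mathcal H_n(D),(1+\epsilon)Dr_n\big)\to0
\qquad\text{and}\qquad
\mathrm{Err}\big(\mathcal H_n(D),(1-\epsilon)Dr_n\big)\to1 .
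\]
The first limit is attained by the cycle test. Moreover, with the infimum over all estimators,
\[
\inf_{\tilde\theta}\sup_{\mathcal H_n(D)}E|\tilde\theta-\theta|=\Big(\frac12+o(1)\Big)Dr_n ,
\]
and $\hat\theta$ attains this risk.
\end{restatable}

The threshold has a simple interpretation. A latent group that happens to contain only two vertices looks like one dependent pair of edges. The number of such groups must be extrapolated from the larger groups, whose sizes reach only about $L$. The factor $L^{-2}$ is the error of the best such extrapolation.

The next theorem examines the assumptions. Some structure beyond sparsity is necessary. On the other hand, the rate remains logarithmic when homophily is exact, even if all expected degrees are bounded.

\begin{restatable}{theorem}{thmFour}\label{thm4}
The following statements hold.
\begin{enumerate}
\item Consider two Erd\H{o}s--R\'enyi graphs with edge probability $1/(2n)$ and edge correlation $\rho\in(0,1]$, so that $\theta\to\rho/2$. Suppose a test has level $\alpha$ for all conditionally independent models with expected degrees at most $1$. Then its power against this pair is at most $\alpha+o(1)$.
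\item Let $1\le\Lambda_n\le\log n$. Let $\mathcal M_n\subset\mathcal H_n(1)$ consist of the models in which both graphs are exactly homophilic and have expected degrees at most $\Lambda_n$. There is an absolute constant $c>0$ such that $\mathrm{Err}(\mathcal M_n,\,c\Lambda_n/(\log n)^3)\to1$.
\end{enumerate}
\end{restatable}

The first part is a graph version of the hardness phenomenon of \citet{Shah}. By the second part with $\Lambda_n=\log n$, requiring exact homophily can lower the threshold of Theorem~\ref{thm3} by at most a factor of order $(\log\log n)^2$.

\subsection{Validity and Consistency of the Two Variants}

\begin{restatable}{theorem}{thmFive}\label{thm5}
Fix $D\ge1$ and $M,\gamma,\epsilon>0$. Uniformly over $\mathcal R_n(D,M,\gamma)$,
\[
E|\hat\kappa-\kappa|=O\big((\log n)^{-\gamma/32}\big).
\]
The rejection probability of the ring test tends to $0$ uniformly over the conditionally independent models in this class, and to $1$ uniformly over those with $\Gamma\ge\epsilon$.
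\end{restatable}

The logarithmic rates above are worst-case rates. Against alternatives whose edge probabilities are all of order $1/n$, such as the usual sparse correlated block models, the triangle test detects positive covariance of order $n^{-1/2}$.

\begin{restatable}{theorem}{thmSix}\label{thm6}
Let $n\ge9$, and let all expected degrees be at most $\Lambda$.
\begin{enumerate}
\item If the graphs are conditionally independent and the second is exactly homophilic, then $m_1^2\le m_2$, and the triangle test rejects with probability at most $\alpha$.
\item If $p_1,p_2\le\Lambda/n$ everywhere and $\theta>6z+8z^2$, then the triangle test rejects with probability at least $1-\alpha$.
\end{enumerate}
\end{restatable}

An inequality in the opposite direction, bounding triangles by overlap in edge-independent models, appears in \citet{Chanpuriya}.

\section{Examples}\label{sec:examples}

The ring test applies to two standard families without being told which of them generated the data. Neither family needs to be homophilic.

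\begin{restatable}{corollary}{corOne}\label{cor1}
The following statements hold.
\begin{enumerate}
\item Suppose the first graph follows a stochastic block model, or a degree-corrected one, with at most $Cn$ communities and an arbitrary block matrix. Suppose all expected degrees in both graphs are at most $D$, where $C$ and $D\ge1$ are constants. Then the conclusions of Theorem~\ref{thm5} hold.
\item Let the positions be uniform on a cube of volume $n$ in $\mathbb R^d$, and let $p_a(x,y)=f_a(x-y)$ for $a\in\{1,2,12\}$. Suppose $d$ and the even integrable functions $f_a$ do not depend on $n$, and $f_1$ belongs to the Sobolev space $H^s(\mathbb R^d)$ for some $s>0$. Then the rejection probability of the ring test tends to $0$ if $f_{12}=f_1f_2$ almost everywhere, and to $1$ otherwise.
\end{enumerate}
\end{restatable}

The first part allows communities of bounded size, whose labels generally cannot be recovered. The second part allows discontinuous connection functions, such as a constant probability on a ball, since the indicator of a ball lies in $H^s$ for $s<1/2$.

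\section{Conclusion}

We have shown that edge dependence can be separated from latent homophily in a single pair of sparse graphs with independent and identically distributed positions, without estimating any position. Over $\mathcal H_n(D)$, the detection threshold for the average covariance is exactly $D(\log\log n/\log n)^2$. Over $\mathcal R_n(D,M,\gamma)$, one tuning-free test detects every non-vanishing community covariance. Apart from the triangle test, the guarantees are asymptotic and the convergence is slow, and we have not studied finite-sample calibration.

Three questions remain open. Under exact homophily, our upper and lower bounds differ by a factor of order $(\log\log n)^2$. When only one graph is homophilic, the optimal rate lies between $r_n$ and $\sqrt{r_n}$. Finally, Theorem~\ref{thm5} gives consistency for fixed separation in $\Gamma$, but does not identify the smallest detectable $\Gamma$.

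\clearpage
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section*{Theorem Proofs}

\thmOne*
\begin{proof}
(1) Conditional independence gives $\Gamma=\kappa=0$. If $\Gamma=0$, then $\Sigma$ integrates to zero on every rectangle, so it vanishes almost everywhere. If $\kappa=0$, then all eigenvalues of $\Sigma$ are zero, with the same conclusion.

(2) Add the identity $m_1=\theta+\langle p_1,p_2\rangle$ to the identities $a_km_k=a_k\langle p_1^k,p_2\rangle$ for $k\ge2$.

(3) Both $p_{12}$ and $p_1\odot p_2$ lie between $0$ and $p_1$, so $|\Sigma|\le p_1\le1$.

Suppose $\Gamma\to0$. Clearly $|\theta|\le\Gamma$. Next, $\|\Sigma\|_4^4=\langle\Sigma,\Sigma^3\rangle$, and $\Sigma^3(x,y)$ is the inner product in $L^2(\nu)$ of $\Sigma(x,\cdot)$ with the image of $\Sigma(y,\cdot)$ under $\Sigma$. These vectors have norms at most $D^{1/2}$ and $D^{3/2}$. Grothendieck's inequality \citep[see][]{Alon} states that the pairing of a kernel with inner products of vectors in the unit ball is at most twice its largest pairing with a product $u(x)v(y)$, where $|u|,|v|\le1$. For $\Sigma$, the latter is at most $4\Gamma$. Hence $\|\Sigma\|_4^4\le8D^2\Gamma$, and $\kappa\to0$.

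Now suppose $\kappa\to0$. For a square-integrable kernel $u$, define the norm
\[
F(u)=\inf\{\|u'\|_{\op}+\|u''\|_2:\ u=u'+u''\}.
\]
Splitting the eigenvalues of $\Sigma$ at absolute value $\|\Sigma\|_4$ gives $F(\Sigma)\le2\|\Sigma\|_4\to0$. Restricting a kernel to a rectangle increases neither $\|\cdot\|_{\op}$ nor $\|\cdot\|_2$. So the restriction $\Sigma_{S,T}$ of $\Sigma$ to $S\times T$ satisfies $F(\Sigma_{S,T})\to0$, uniformly in $S,T$.

For $\delta\in(0,1]$, let $w_\delta$ be the spectral part of $p_1$ with eigenvalues $|\lambda|>\delta$. Regularity gives $\|p_1-w_\delta\|_2\le\sqrt{M\delta^\gamma}$. We can write $w_\delta(x,y)=\xi(x)\cdot\zeta(y)$ in $L^2(\nu)$, where $\xi(x)=p_1(x,\cdot)$ and $\zeta(y)=w_\delta^{\dagger}\xi(y)$, with $w_\delta^\dagger$ the pseudo-inverse. Then $\|\xi(x)\|\le\sqrt D$ and $\|\zeta(y)\|\le\sqrt D/\delta$, so $|w_\delta|\le D/\delta$. Expanding $\xi\cdot\zeta$ in an orthonormal basis and applying the Cauchy--Schwarz inequality also gives $\|u\odot w_\delta\|_{\op}\le(D/\delta)\|u\|_{\op}$. Finally, by \eqref{eq:norms}, $w_\delta$ has trace norm at most $nD/\delta$, and $\|w_\delta\|_2\le\sqrt D\le D/\delta$. It follows that every kernel $u$ with $|u|\le p_1$ satisfies
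\[
F(u\odot p_1)\le\frac D\delta F(u)+\sqrt{M\delta^\gamma},\qquad
|\langle u,p_1\rangle|\le\frac D\delta F(u)+\sqrt{DM\delta^\gamma}.
\]
Since $\delta$ is arbitrary, $F(u)\to0$ implies both $F(u\odot p_1)\to0$ and $\langle u,p_1\rangle\to0$. By induction, for each fixed $j\ge1$,
\begin{equation}\label{eq:local}
\sup_{S,T}|\langle\Sigma_{S,T},p_1^{\odot j}\rangle|\to0 .
\end{equation}

Fix an integer $R\ge1$ and put $\chi(x,y)=1-(1-p_1(x,y))^R\in[0,1]$. This is an entry-wise polynomial in $p_1$ without constant term, so \eqref{eq:local} gives $\sup_{S,T}|\langle\Sigma_{S,T},\chi\rangle|\to0$. Since $p_{12}\ge0$ and $x(1-x)^R\le1/R$ on $[0,1]$, we have $\Sigma\odot(1-\chi)\ge-p_2/R$. Consequently,
\[
\langle|\Sigma|,1-\chi\rangle\le\langle\Sigma,1-\chi\rangle+\frac{2D}R=\theta-\langle\Sigma,\chi\rangle+\frac{2D}R=\frac{2D}R+o(1).
\]
Therefore
\[
\Gamma\le\sup_{S,T}|\langle\Sigma_{S,T},\chi\rangle|+\langle|\Sigma|,1-\chi\rangle\le\frac{2D}R+o(1).
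\]
As $R$ is arbitrary, $\Gamma\to0$.
\end{proof}

The sample results all use the following variance bound.

\begin{lemma}\label{lem:var}
Suppose all expected degrees are at most $\Lambda$. For every motif $H$ with $v\le\sqrt n$ vertices,
\[
E\hat t(H)=t(H),\qquad \operatorname{Var}\hat t(H)\le\frac2n\,t(H)\,(v+\Lambda)^v .
\]
\end{lemma}
\begin{proof}
Write $N_H=\sum_\iota I_\iota$, where $I_\iota$ indicates that the injective map $\iota$ is counted. Different edges of $H$ occupy different vertex pairs, so $EI_\iota=n^{1-v}t(H)$. This gives the mean.

Indicators of maps with disjoint images are independent. Fix $\iota$, and consider the maps $\iota'$ that send exactly $j\ge1$ vertices of $H$ into the image of $\iota$. These vertices and their images can be chosen in at most $\binom vjv^j$ ways. Since $H$ is connected, the other $v-j$ vertices can be ordered so that each has a neighbor that is either shared or earlier in the order. Keep one such edge for each of them, and drop all other factors of $I_{\iota'}$.

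The retained edges occupy distinct pairs, none of which is used by $\iota$. Integrate out the new positions in reverse order. Each contributes a factor of at most $\Lambda/n$, and each new vertex has at most $n$ possible images. Hence
\[
\operatorname{Var}N_H\le EN_H\sum_{j=1}^v\binom vjv^j\Lambda^{v-j}\le EN_H\,(v+\Lambda)^v .
\]
The claim follows because $n^v/(n)_v\le2$ when $v\le\sqrt n$.
\end{proof}

\thmTwo*
\begin{proof}
\emph{The polynomial.} For $x=D\sin^2\omega$, formula \eqref{eq:q} reads $q(x)=D\sin^2(L\omega)/L^2$. Thus $a_1=1$ and
\begin{equation}\label{eq:qbound}
0\le q(x)\le\min(x,\,D/L^2)\qquad(0\le x\le D).
\end{equation}
All roots of $y\mapsto T_L(1+2y)$ are negative, so its coefficients are positive and the $a_k$ alternate in sign. Therefore
\[
\sum_{k=1}^L|a_k|D^{k-1}=\frac{T_L(3)-1}{2L^2}\le6^L .
\]
In particular, $\sum_k|a_k|\le6^L$, and $|q(x)|\le6^L|x|$ on $[-D,D]$.

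\emph{The variance.} Dropping the requirement of an edge in $\A_2$ gives $m_k\le\langle p_1^k,1\rangle\le D^k$. Lemma~\ref{lem:var} with $\Lambda=\log n$ then gives, for large $n$,
\[
\operatorname{Var}\hat\theta\le\frac2n\,(36D)^L(2\log n)^{L+1}
=\exp\Big(-(1+o(1))\frac{\log n}{\sqrt{\log\log n}}\Big).
\]
Hence the standard deviation of $\hat\theta$ is $o((\log n)^{-3})$.

\emph{The bias.} By Theorem~\ref{thm1},
\[
E\hat\theta-\theta=\langle q(p_1),p_2\rangle-\frac D{2L^2}.
\]
If graph $a$ is homophilic, write $p_a=G_a+e_a$ with $G_a(x,y)=\phi_a(x)\cdot\phi_a(y)$. Then $G_a$ is positive semidefinite, $\operatorname{tr}G_a\le n$, and $\|e_a\|_2\le n^{-1/4}$.

Let $p_1=p_+-p_-$ be the decomposition into positive and negative spectral parts, so that $q(p_1)=q(p_+)+q(-p_-)$. Since $\langle G_1,p_-\rangle\ge0$,
\[
\|p_-\|_2^2=-\langle p_1,p_-\rangle\le\|e_1\|_2\|p_-\|_2 .
\]
Thus $\|p_-\|_2\le n^{-1/4}$, and by \eqref{eq:norms},
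\[
|\langle q(-p_-),p_2\rangle|\le6^Ln^{-1/4}\sqrt D=n^{-1/4+o(1)} .
\]
By \eqref{eq:qbound}, the operator $q(p_+)$ is positive semidefinite with norm at most $D/L^2$, and $\|q(p_+)\|_2\le\sqrt D$. So whenever graph $a$ is homophilic,
\begin{equation}\label{eq:bias}
0\le\langle q(p_+),G_a\rangle\le\frac D{L^2},\qquad|\langle q(p_+),e_a\rangle|\le\sqrt D\,n^{-1/4}.
\end{equation}
Taking $a=2$ yields $|E\hat\theta-\theta|\le D/(2L^2)+n^{-1/4+o(1)}$. The two claims for $\mathcal H_n(D)$ follow from the variance bound and $L^{-2}=(1+o(1))r_n$.

If only the first graph is homophilic, use \eqref{eq:qbound} and then \eqref{eq:bias} with $a=1$:
\[
\|q(p_+)\|_2^2\le\langle q(p_+),p_1\rangle\le(1+o(1))D/L^2 .
\]
Since $\|p_2\|_2\le\sqrt D$, we obtain $|\langle q(p_+),p_2\rangle|\le(1+o(1))D/L$. All other terms are $o(1/L)$, which proves the last claim.
\end{proof}

The lower bounds come from one construction. In a \emph{group model}, a position is a finite set of groups, and $N(x,y)=|x\cap y|$. Given $\beta\in(0,1]$ and $\Delta\in(0,1]$, the edges are generated in one of two ways.
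\begin{itemize}
\item \emph{Null version.} The two edges at a pair of vertices are independent, each with probability $\min(\beta N,1)$.
\item \emph{Alternative version.} Each pair receives its own independent copy of $Z=\min(\mathrm{Poisson}(\Delta/n),2)$. Given $Z$, the two edges are independent, each with probability $\min(\beta(N+Z),1)$.
\end{itemize}
Both are latent position models with $p_1=p_2$. The null version is conditionally independent. In the alternative version, $Z$ is not part of the positions, and
\begin{equation}\label{eq:altcov}
\Sigma(x,y)=\operatorname{Var}_Z\min\big(\beta(N(x,y)+Z),1\big).
\end{equation}
In the next lemma, $L$ is a free parameter and need not be the value from Step 1.

\begin{lemma}\label{lem:prior}
Let $s,\tau\in[1/2,\log n]$, $\beta\in(0,1]$, and integers $L,R\ge1$ depend on $n$. Put $\Delta=s\tau/L^2$ and $B=2s\tau/L+n^{-1/4}$. Suppose $\Delta\le1$ and
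\begin{equation}\label{eq:cond}
\frac{ns}\tau\sum_{j\ge L+2}\frac{(2\tau)^j}{j!}\to0,\qquad \frac{n(s+1)^R}{R!}\to0 .
\end{equation}
Then there are priors $\Pi_0$ on null group models and $\Pi_1$ on alternative group models such that the two resulting laws of $(\A_1,\A_2)$ have total variation distance $o(1)$. Every model in either support satisfies:
\begin{enumerate}
\item[(i)] $|X|\le R$ and $E|X|\le s+n^{-1/4}$;
\item[(ii)] $nEN\le B$ and $n^2E[N(N-1)]\le B^2$, where $N=N(X,X')$;
\item[(iii)] $\|p_1\|_{\op}\le\beta(\tau+B+\Delta)$, and all expected degrees are at most $\beta(\tau R+\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Matching moments.} Let $x_j=\tau\sin^2(j\pi/(2L))$ for $j=0,\ldots,L$. Differentiating the Lagrange interpolation formula gives weights $\sigma_j$ such that $P'(0)=\sum_j\sigma_jP(x_j)$ for all polynomials $P$ of degree at most $L$. They form a boundary row of the Chebyshev differentiation matrix \citep[Chapter 6]{Trefethen}:
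\[
\sigma_0=-\sum_{j=1}^L\frac1{x_j},\qquad \sigma_j=\frac{2(-1)^{j-1}}{x_j}\quad(1\le j<L),\qquad\sigma_L=\frac{(-1)^{L-1}}{x_L}.
\]
Taking $P=1$ gives $\sum_j\sigma_j=0$. Taking $P(x)=T_L(1-2x/\tau)$, for which $P(x_j)=(-1)^j$ and $P'(0)=-2L^2/\tau$, gives $\sum_j|\sigma_j|=2L^2/\tau$. Also, $\sum_jx_j|\sigma_j|=2L-1$.

Let $w_0$ and $w_1$ be the positive and negative parts of the measure $\Delta\sum_j\sigma_j\delta_{x_j}$. Each has mass $s$ and first moment at most $2s\tau/L$. Moreover,
\begin{equation}\label{eq:match}
\int t\,d(w_0-w_1)=\Delta,\qquad\int t^k\,d(w_0-w_1)=0\quad(2\le k\le L).
\end{equation}

\emph{The priors.} Under hypothesis $h\in\{0,1\}$, draw the masses $t_g$ of the groups $g$ from a Poisson process on $(0,\tau]$ with the finite intensity $(n/t)\,w_h(dt)$. Given the masses, a position contains each group $g$ independently with probability $t_g/n$. A position with more than $R$ groups is replaced by the empty set.

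The sums $n^{-1}\sum_gt_g$ and $n^{-1}\sum_gt_g^2$ have means at most $s$ and $2s\tau/L$, and variances at most $s\tau/n$ and $s\tau^3/n$. Hence the event
\[
\frac1n\sum_gt_g\le s+n^{-1/4},\qquad\frac1n\sum_gt_g^2\le B
\]
has probability $1-o(1)$. Let $\Pi_h$ be the prior conditioned on this event.

Replacing large positions by the empty set only decreases $|X|$ and $N$, so it suffices to verify the upper bounds before replacement. Property (i) is immediate. Property (ii) holds because $N$ is a sum of independent indicators with means $t_g^2/n^2$. The operator $N$ is the sum of the rank-one operators built from the functions $x\mapsto1(g\in x)$, so its norm equals that of their Gram matrix in $L^2(\nu)$. This matrix has diagonal entries $t_g$ and off-diagonal entries $t_gt_{g'}/n$, and hence norm at most $\tau+B$. Also, $\int N(x,y)\,d\nu(y)\le\tau|x|\le\tau R$ for each retained position $x$. Since $0\le p_1\le\beta(N+\Delta/n)$, property (iii) follows.

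\emph{Total variation.} We make three changes, each of which costs $o(1)$ in total variation. First, we omit the replacement of large positions, which affects some vertex with probability at most $n(s+1)^R/R!$. Second, we remove the conditioning from the priors. Third, we do not truncate $Z$ at $2$, which affects some pair with probability at most $n^2(\Delta/n)^3$.

For $V\subset\{1,\ldots,n\}$, let $U_V$ be the number of groups whose set of members is exactly $V$. By the marking property of Poisson processes, the $U_V$ are independent Poisson variables. When $|V|=k$, the mean under hypothesis $h$ is
\[
\ell_h(k)=\int_{(0,\tau]}\frac nt\Big(\frac tn\Big)^k\Big(1-\frac tn\Big)^{n-k}\,w_h(dt).
\]
Under the alternative, add the variable $Z$ of each pair $V$ to $U_V$. Under either hypothesis, the graphs are now generated from $(U_V)_{|V|\ge2}$ by the same rule: the two edges at $\{i,j\}$ are independent with probability $\min(\beta\sum_{V\ni i,j}U_V,1)$. The distance between two Poisson laws is at most the difference of their means. So the distance between the two laws of the graphs is at most
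\begin{equation}\label{eq:tv}
\sum_{k=2}^n\binom nk\Big|\ell_0(k)-\ell_1(k)-\frac\Delta n\,1(k=2)\Big| .
\end{equation}
For $k\ge2$, the binomial theorem gives
\[
\ell_0(k)-\ell_1(k)=\sum_{j=k}^n(-1)^{j-k}\binom{n-k}{j-k}n^{1-j}\int t^{j-1}\,d(w_0-w_1).
\]
By \eqref{eq:match}, the term $j=k=2$ equals $\Delta/n$, and the terms with $3\le j\le L+1$ vanish. In the remaining terms, the integral is at most $s\tau^{j-1}$ in absolute value. Since $\sum_k\binom nk\binom{n-k}{j-k}\le2^j\binom nj\le(2n)^j/j!$, the sum \eqref{eq:tv} is bounded by the first expression in \eqref{eq:cond}, which tends to zero.
\end{proof}

\thmThree*
\begin{proof}
Under conditional independence, $\theta=0$, so by Theorem~\ref{thm2} the cycle test accepts with probability tending to one. The same theorem shows that it rejects with probability tending to one whenever $|\theta|>D/L^2+2(\log n)^{-3}$, with $L$ from Step 1. This bound is $(1+o(1))Dr_n$, which proves the first limit. The upper bound on the estimation risk is also part of Theorem~\ref{thm2}.

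For the lower bounds, fix $\delta\in(0,1/2)$ with $(1-\delta)^2/(1+\delta)^2>1-\epsilon$. Apply Lemma~\ref{lem:prior} with
\[
\beta=1,\quad s=1-\delta,\quad\tau=(1-\delta)D,\quad L=\Big\lceil\frac{(1+\delta)\log n}{\log\log n}\Big\rceil,\quad R=\Big\lfloor\frac{\log n}{2D}\Big\rfloor .
\]
By Stirling's formula, $L!=n^{1+\delta+o(1)}$, while $(2\tau)^L=n^{o(1)}$, and $R!/2^R$ grows faster than any power of $n$. So \eqref{eq:cond} holds. Also, $B\to0$ and $\Delta\to0$.

By (iii), all models in both supports are $D$-sparse for large $n$. To check homophily, let $\phi_1(x)=\phi_2(x)$ be the indicator vector of the set $x$, whose inner product kernel is $N$. By (i), $E\|\phi_1(X)\|^2\le1$ for large $n$. In both versions, $p_1=1$ when $N\ge1$, and $p_1\le\Delta/n$ when $N=0$. By (ii),
\[
n^2E(p_1-N)^2\le n^2E[N(N-1)]+\Delta^2\le B^2+\Delta^2\to0 .
\]
Both priors are therefore supported on $\mathcal H_n(D)$.

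Under $\Pi_1$, formula \eqref{eq:altcov} gives $\Sigma=e^{-\Delta/n}(1-e^{-\Delta/n})\,1(N=0)$. Since $\Prob(N\ge1)\le B/n$, we have, uniformly over the support and for large $n$,
\[
\theta=(1-o(1))\Delta=(1-o(1))\frac{(1-\delta)^2}{(1+\delta)^2}Dr_n\ge b:=(1-\epsilon)Dr_n .
\]
Write $E_0,E_1$ for expectation under the two mixtures. Every test has $E_0\psi+E_1(1-\psi)\ge1-o(1)$, which proves the second limit.

Finally, given an estimator $\tilde\theta$, take $\psi=\min(|\tilde\theta|/b,1)$. Then
\[
E_0|\tilde\theta-\theta|+E_1|\tilde\theta-\theta|\ge b\,\big(E_0\psi+E_1(1-\psi)\big)\ge(1-o(1))\,b .
\]
So the maximal risk is at least $(1-o(1))b/2$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\thmFour*
\begin{proof}
(1) Let $\mu$ be uniform on $\{1,\ldots,n^3\}$. On this set, draw a pair of Erd\H{o}s--R\'enyi graphs with edge probability $1/(2n)$ and edge correlation $\rho$. Use their adjacency matrices as $p_1$ and $p_2$, and put $p_{12}=p_1\odot p_2$. Every realization is a conditionally independent model.

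By the Chernoff bound, with probability $1-o(1)$ all degrees of the two large graphs are at most $n^2$. In that case, all expected degrees of the model are at most $1$. The $n$ sampled positions are distinct with probability at least $1-1/n$. Given distinct positions, the mixture law of $(\A_1,\A_2)$ is exactly that of the stated correlated pair. The power against this pair is thus at most $\alpha+o(1)$.

(2) Apply Lemma~\ref{lem:prior} with
\[
s=\log n,\quad\tau=\Lambda_n,\quad L=\lceil12\log n\rceil,\quad R=\lceil10\log n\rceil,\quad\beta=\frac1{R+2}.
\]
Then $\Delta\le1/144$ and $B\le\tau/6+n^{-1/4}$. Using $j!\ge(j/e)^j$, we have $(2\tau)^j/j!\le2^{-j}$ for $j\ge L$, and $(s+1)^R/R!\le2^{-R}$ for large $n$. So \eqref{eq:cond} holds.

Since $\beta(N+Z)\le1$, the edge probabilities are never clipped. Hence $p_1=\beta N$ in the null version and $p_1=\beta(N+EZ)$ in the alternative version. Both are exact inner products of vectors with squared length at most $\beta(R+2)=1$. By (iii), the spectral radius is at most $1$ and the expected degrees are at most $\Lambda_n$. So both priors are supported on $\mathcal M_n$.

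Under $\Pi_1$, formula \eqref{eq:altcov} gives
\[
\theta=n\beta^2\operatorname{Var}Z=(1+o(1))\beta^2\Delta=(1+o(1))\frac{\Lambda_n}{14400\,(\log n)^3}.
\]
Any $c<1/14400$ therefore suffices.
\end{proof}

\thmFive*
\begin{proof}
Put $u_1=p_{12}$ and $u_k=p_1^k\odot p_2$ for $k\ge2$. Integrating out the interior vertices of the paths gives
\[
t(C_k)=\langle u_k,1\rangle,\qquad t\big(Q(k_1,k_2,k_3,k_4)\big)=\frac1n\operatorname{tr}(u_{k_1}u_{k_2}u_{k_3}u_{k_4}).
\]
Since $a_1^*=1$, we have $\sum_ka_k^*u_k=\Sigma+W$, where $W=q^*(p_1)\odot p_2$. Hence
\[
E\sum_ka^*_k\,\hat t(C_k)=\theta+\langle W,1\rangle,\qquad E\hat S=\|\Sigma+W\|_4^4 .
\]
Each motif involved has $v\le8J+4$ vertices, and keeping only a spanning tree shows that its density is at most $D^{v-1}$. Also, $\sum_k|a_k^*|\le2^J$ and $J\log J=o(\log n)$. By Lemma~\ref{lem:var}, both statistics have variance at most $n^{-1+o(1)}$.

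It remains to bound $W$. Take $n$ so large that $J^{1/4}\ge D^2$. Then $0\le1-J^{-1/4}\lambda^2\le1$ on the spectrum of $p_1$. Splitting the eigenvalues at $|\lambda|=J^{-1/4}$ and using regularity,
\[
\eta^2:=\|q^*(p_1)\|_2^2\le MJ^{-\gamma/4}+D\exp(-2J^{1/4})=O\big((\log n)^{-\gamma/8}\big).
\]
We have $|\langle W,1\rangle|\le\eta\sqrt D$ and $\|W\|_2\le\eta$.

The function $q^*(p_1)(x,\cdot)$ is the image of $p_1(x,\cdot)$ under a contraction, so its norm in $L^2(\nu)$ is at most $\sqrt D$. The same bound holds for $p_2(x,\cdot)$. By the Cauchy--Schwarz inequality, $\int|W(x,y)|\,d\nu(y)\le D$ for every $x$. As $W$ is symmetric, $\|W\|_{\op}\le D$, and so $\|W\|_4^4\le D^2\eta^2$.

Now use the triangle inequality for $\|\cdot\|_4$, and the bound $|x^{1/4}-y^{1/4}|\le|x-y|^{1/4}$ for $x,y\ge0$. We obtain
\[
E|\hat\kappa-\kappa|\le\eta\sqrt D+\sqrt{D\eta}+n^{-1/8+o(1)}=O\big((\log n)^{-\gamma/32}\big).
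\]

Under conditional independence $\kappa=0$, and this bound is $o(1/\log\log n)$. Markov's inequality gives the first testing claim. By Theorem~\ref{thm1}, applied along subsequences, there is $\kappa_0>0$ such that $\Gamma\ge\epsilon$ implies $\kappa\ge\kappa_0$ throughout the class for all large $n$. Markov's inequality then gives the second claim.
\end{proof}

\thmSix*
\begin{proof}
For $k=1,2$, Lemma~\ref{lem:var} gives
\[
E\big(\sqrt{\hat m_k}-\sqrt{m_k}\big)^2\le\frac{\operatorname{Var}\hat m_k}{m_k}\le\frac{2(3+\Lambda)^3}n=\frac{\alpha z^2}2 .
\]
If $m_k=0$, then $\hat m_k=0$ almost surely and the final bound still holds. So with probability at least $1-\alpha$, we have $|\sqrt{\hat m_k}-\sqrt{m_k}|\le z$ for both $k$. We work on this event.

(1) The operator $p_2$ is positive semidefinite with trace at most $n$. By the Cauchy--Schwarz inequality for the trace,
\[
m_1^2=\langle p_1,p_2\rangle^2\le\frac{\operatorname{tr}p_2}n\cdot\frac{\operatorname{tr}(p_1^2p_2)}n\le m_2 .
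\]
Hence $\max(\sqrt{\hat m_1}-z,0)^2\le m_1\le\sqrt{m_2}\le\sqrt{\hat m_2}+z$, and the test accepts.

(2) Here $m_2\le\Lambda^3/n\le z^2$, so $\sqrt{\hat m_2}+z\le3z$. Since $m_1\ge\theta$,
\[
\max\big(\sqrt{\hat m_1}-z,0\big)^2\ge\max\big(\sqrt{m_1}-2z,0\big)^2\ge\frac{m_1}2-4z^2>3z ,
\]
and the test rejects.
\end{proof}

\corOne*
\begin{proof}
(1) With or without degree correction, $p_1$ has rank at most $Cn$. It is therefore $(C,2)$-regular.

(2) The expected degrees are bounded by the integrals of $f_1$ and $f_2$. To verify regularity, let $u$ be the spectral part of $p_1$ with eigenvalues $|\lambda|\le\delta$. Write $f_1=f'+f''$, where $f'$ contains the frequencies $|\omega|\le R$, and let $p_1=p'+p''$ be the corresponding kernels. Below, $C$ denotes constants depending only on $f_1$, $d$ and $s$.

Each plane wave has squared norm $n$ in $L^2(\nu)$, and $\|u\|_{\op}\le\delta$. Fourier inversion therefore gives
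\[
|\langle u,p'\rangle|\le\delta\int_{|\omega|\le R}|\widehat{f_1}(\omega)|\,d\omega\le C\delta R^d .
\]
By Plancherel's identity, $\|p''\|_2^2\le\int_{\mathbb R^d}|f''|^2\le CR^{-2s}$. Since $\|u\|_2^2=\langle u,p_1\rangle\le|\langle u,p'\rangle|+\|u\|_2\|p''\|_2$, we obtain
\[
\|u\|_2^2\le2|\langle u,p'\rangle|+\|p''\|_2^2\le C(\delta R^d+R^{-2s}).
\]
The choice $R=\delta^{-1/(d+2s)}$ proves regularity with $\gamma=2s/(d+2s)$. Theorem~\ref{thm5} now gives the claim under conditional independence.

Otherwise, $f=f_{12}-f_1f_2$ is bounded, even, integrable, and not zero almost everywhere. As the cube grows, dominated convergence gives
\[
\|\Sigma\|_4^4\to\iiint f(y_1)f(y_2)f(y_3)f(y_1+y_2+y_3)\,dy_1\,dy_2\,dy_3=\int|\widehat f(\omega)|^4\,d\omega>0 .
\]
Thus $\kappa$ stays away from zero. Since $E|\hat\kappa-\kappa|\to0$ by Theorem~\ref{thm5}, the rejection probability tends to one.
\end{proof}

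\end{document}
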